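# Constant-Depth Independently Recurrent Networks for Solvable POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for recurrent policy optimization in partially observable Markov decision processes (POMDPs) assume that the network can represent the relevant functions of the history. We show that, for stacked independently recurrent neural networks (IndRNNs), any obstruction to representing the belief must be algebraic. To each finite POMDP we attach permutation groups, which record how histories can shuffle beliefs without merging or distinguishing them. If these groups are solvable, then for every $\delta>0$ an IndRNN with constant depth, width $O((T/\varepsilon)^\delta)$ and recurrent weights in $\{0,1\}$ tracks the Bayes filter to accuracy $\varepsilon$ for $T$ steps under every policy. No mixing, observability or filter stability is assumed. Near-optimal policies of constant depth and polynomial width follow. The result covers every POMDP with at most four hidden states, and tracking fails with five unless $\mathsf{TC}^0=\mathsf{NC}^1$. It extends the solvable case of the Barrington–Thérien theorem from automata to Bayesian filtering.

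## 1 Introduction

Cayci and Eryilmaz (2025) analyze a natural actor-critic method for POMDPs whose actor and critic are IndRNNs. Their guarantees assume that the value functions lie in a class defined by the network. Their bounds also grow exponentially with the sequence length when the recurrent gain exceeds one, a regime they associate with long-term dependencies. This leaves open which POMDPs the architecture can handle at all. The Bayes filter multiplies non-commuting matrices, whereas the units in an IndRNN layer never interact.

Two observations locate the difficulty.

**Observation 1.** Existing positive results rely on forgetting or on determinism. A short window suffices if the filter is stable (Kara & Yüksel, 2023; Golowich et al., 2023). Linear recurrent memory is effective under nearly deterministic transitions (Zhao et al., 2026). Neither covers general systems that are both noisy and able to retain information indefinitely.

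**Observation 2.** For deterministic automata the answer is known. Constant depth suffices when all groups in the transition monoid are solvable, and otherwise the problem is $\mathsf{NC}^1$-complete (Barrington, 1989; Barrington & Thérien, 1988). The obvious probabilistic extensions fail. Exact products of nonnegative $2\times2$ matrices are already $\mathsf{NC}^1$-hard (Allender et al., 1999). Approximate filtering can be hard even when the supports of the transition matrices generate no nontrivial group (Remark 6.3).

We address three questions.

**Q$_1$. In which POMDPs can a constant number of IndRNN layers track the belief?**

▷ In every POMDP whose *belief groups* are solvable (Definition 2.2 and Theorem 5.1). The width can be an arbitrarily small power of the horizon.

**Q$_2$. Does this yield near-optimal policies?**

▷ Yes. The depth is independent of the discount factor and the accuracy, and the width is polynomial (Theorem 6.1).

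**Q$_3$. Is an algebraic condition needed?**

▷ Yes. A nonsolvable group that a policy can realize efficiently makes tracking $\mathsf{NC}^1$-hard (Theorem 6.2). For closed semigroups of stochastic matrices, the two results form an exact dichotomy (Remark 6.4).

### 1.1 Previous work

The closest results concern automata. Liu et al. (2023) use the decomposition of Krohn and Rhodes (1965) to simulate solvable automata by constant-depth transformers. Knorozova and Ronca (2024) apply that decomposition to recurrent cascades. Merrill et al. (2024) and Lu et al. (2024) derive limitations of sequence models from hard regular languages. For general hidden Markov models, parallel multiplication gives depth logarithmic in $T$; see Hu et al. (2024). To our knowledge, no constant-depth theorem was known even for all four-state POMDPs.

Several ingredients of the proof have earlier sources.

- Limits of rescaled matrix products appear in the ergodic theory of filters (Kaijser, 1975; Kochman & Reeds, 2006).
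- The separation of a nonhomogeneous chain into nearly disjoint streams goes back to Blackwell (1945); see Sonin (2008).
- Our volume supermartingales are modeled on the purification of quantum trajectories (Maassen & Kümmerer, 2006; Benoist et al., 2019).
- We use cross approximation (Goreinov et al., 1997), the derandomization of Adleman (1978), and self-reduction of products (Allender & Koucký, 2010).

### 1.2 Notation

We write $\|X\|$ for the sum of the absolute values of the entries, and $\overline X=X/\|X\|$. Submatrices are $X[I,:]$ and $X[:,J]$. Beliefs are row vectors, $\mathbf 1$ is the all-ones column, and $\mathfrak S_r$ is the symmetric group. Logarithms are binary. The classes $\mathsf{TC}^0$ (constant-depth threshold circuits) and $\mathsf{NC}^1$ (logarithmic-depth circuits of bounded fan-in) are non-uniform and of polynomial size.

## 2 Preliminaries on POMDPs and Belief Groups

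Consider a POMDP with $n$ hidden states, finite action and observation sets, transition matrices $P_a$, observation kernel $\phi$ and initial belief $b_0$. Let
$$M_{a,y}(i,j)=P_a(i,j)\,\phi(j,y).$$
For a word $w$ of action–observation pairs, $M_w$ is the corresponding product. The history is $x_1\cdots x_t$, where $x_t=(a_{t-1},y_t)$, and the belief is $b_t=\overline{b_0M_{x_1\cdots x_t}}$. Policies may be randomized and history-dependent.

**Definition 2.1 (Tracking).** Functions $\hat b_t$ of the history *$(T,\varepsilon)$-track* the POMDP if, under every policy,
$$\mathbb P\Big(\max_{1\le t\le T}\|\hat b_t-b_t\|>\varepsilon\Big)\le\varepsilon .$$

For an $r\times n$ matrix $C$, define
$$\operatorname{vol}(C)=\sum_{|J|=r}|\det C[:,J]|,\qquad \lambda(C,a)=\sum_y\Big(\frac{\operatorname{vol}(CM_{a,y})}{\operatorname{vol}(C)}\Big)^{1/r},$$
with $\lambda=0$ if $\operatorname{vol}(C)=0$. We always have $\lambda\le1$ (Lemma B.1). The *retention* of $C$ along a word $w$ is
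$$\Lambda(C,w)=\prod_i\lambda(CM_{w_1\cdots w_{i-1}},a(w_i)),$$
where $a(w_i)$ is the action in the $i$-th letter. Retention falls at each step that can merge the rows of $C$ or tell them apart.

**Definition 2.2 (Belief groups).** Let $L$ be a matrix whose rows $b^1,\dots,b^r$ are linearly independent beliefs. A permutation $g\in\mathfrak S_r$ is *sustained at $L$* if there are words $w_k$, scalars $c_k>0$ and matrices $L_k\to L$ such that:

1. $c_kM_{w_k}\to W$, where each $b^iW$ is a positive multiple of $b^{g(i)}$;
2. $\Lambda(L_k,w_k)\to1$.

The sustained permutations generate the *belief group* of $L$. The POMDP is *solvable* if all its belief groups are solvable.

**Proposition 2.3 (Solvable POMDPs).** Each of the following conditions implies solvability.

- (a) $n\le4$.
- (b) All $P_a$ are upper triangular, or all $P_a$ are totally nonnegative.
- (c) The transitions are deterministic, and every group in the monoid they generate is solvable.
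- (d) The POMDP is observable, meaning that $b\mapsto b\phi$ is injective.

Conditions (a)–(c) allow arbitrary observation kernels and include filters that never forget. Condition (b) contains irreversible progression models, and controlled birth–death chains with holding probabilities at least $1/2$.

## 3 Stacked Independently Recurrent Architecture

We use the stacked ReLU network of Li et al. (2018). Let $H^{(0)}_t$ be the one-hot encoding of $x_t$. For layers $\ell=1,\dots,D$, set $H_0^{(\ell)}=0$ and
$$H_t^{(\ell)}=\max\big\{0,\ \mathbf W^{(\ell)}H_{t-1}^{(\ell)}+\mathbf U^{(\ell)}H_t^{(\ell-1)}+\mathbf c^{(\ell)}\big\},$$
where $\mathbf W^{(\ell)}$ is diagonal. The output is an affine function of $H_t^{(D)}$. We call $D$ the depth and the largest layer size the width. Cayci and Eryilmaz (2025) study a single layer with a smooth activation.

A unit with recurrent weight $1$ can count or store a bit. Units with recurrent weight $0$ implement threshold gates, since $\mathbb 1\{z\ge0\}=\max\{0,z+1\}-\max\{0,z\}$ for integer $z$.

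## 4 Rec-Filter: A High-Level View

The network multiplies matrices along an $m$-ary tree of constant height. Each node runs the following procedure. A *block* is a time interval together with an approximation of its matrix product.

> **Algorithm 1 (Rec-Filter).** Start with at most $m$ consecutive blocks. For $r=n,\dots,1$, every current block has approximate rank at most $r$. Do the following.
>
> 1. **Propose.** On every dyadic interval of blocks, compress the blocks to $r\times r$ matrices. Split each into a permutation, $r$ scalar weights and a remainder. Multiply these parts separately.
> 2. **Verify.** Check the proposed prefix products against the one-step recursion.
> 3. **Merge.** Evaluate every dyadic interval that is covered by few verified ones.
> 4. **Regroup.** Form longer blocks of approximate rank at most $r-1$, and set the remaining tail aside.
>
> Return the product of the $n$ tails.

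The analysis shows that, before the rank drops, time splits into only logarithmically many *calm* windows. In a calm window the hidden chain follows $r$ nearly disjoint streams, and the remainders are absolutely summable. Solvability is needed only to keep track of which stream is which.

## 5 Filter: Constant-Depth Belief Tracking

**Theorem 5.1.**

(a) For every solvable POMDP and every $\delta>0$, there are constants $D,c$ with the following property. For all $b_0$, $T\ge1$ and $\varepsilon\in(0,1)$, some IndRNN with depth $D$, width at most $c(T/\varepsilon)^\delta$ and recurrent weights in $\{0,1\}$ $(T,\varepsilon)$-tracks the POMDP.

(b) If $n\le4$, then $D$ and $c$ depend only on $\delta$.

(c) Every finite POMDP is $(T,\varepsilon)$-tracked by circuits of constant depth and size $\operatorname{poly}(T/\varepsilon)$, built from threshold gates and gates that multiply sequences in $\mathfrak S_n$.

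The proof is in Appendix B.

**Remark 5.2 (Long-term dependencies).** No recurrent weight exceeds one, and for small $\delta$ the network has far fewer units than there are time steps. Part (b) is uniform over all transition probabilities, however slowly the chain mixes.

**Remark 5.3 (Filtering reduces to permutations).** By part (c), approximate Bayesian filtering with finitely many states is no harder than composing permutations. In particular, it lies in $\mathsf{NC}^1$.

## 6 Actor: Near-Optimal Policies and the Limits of Tracking

Let rewards satisfy $|r(s,a)|\le1$, and let $\mathcal V^\pi$ be the $\gamma$-discounted value from $b_0$.

**Theorem 6.1.** For every solvable POMDP there is a constant $D$ such that the following holds for all $\gamma,\varepsilon\in(0,1)$. Some softmax policy $\pi$, whose logits are computed by an IndRNN of depth $D$ and width $\operatorname{poly}\big(\frac1{\varepsilon(1-\gamma)}\big)$, satisfies
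$$\mathcal V^\pi\ge\sup_{\pi'}\mathcal V^{\pi'}-\varepsilon .$$

The next result is a partial converse to Theorem 5.1.

**Theorem 6.2.** Let $b^1,\dots,b^r$ be distinct beliefs, and let $G\le\mathfrak S_r$ be nonsolvable. Suppose that for each $g\in G$ and $\theta\in(0,1)$, some word $w$ of length $\operatorname{poly}(1/\theta)$ satisfies $\|b^iM_w-b^{g(i)}\|\le\theta$ for all $i$.

Then there is $\varepsilon>0$ with the following property. If constant-depth IndRNNs with polynomial width and rational weights of polynomial length $(T,\varepsilon)$-track the POMDP from each $b^i$ for all $T$, then $\mathsf{TC}^0=\mathsf{NC}^1$.

Both proofs are in Appendix C.

**Remark 6.3 (Sharpness).** Theorem 6.2 applies to five unobserved states permuted by generators of $\mathfrak S_5$. Thus the number four in Theorem 5.1(b) is optimal unless $\mathsf{TC}^0=\mathsf{NC}^1$.

The limits in Definition 2.2 are also needed. Take six unobserved states, and let action $(i,j)$ move state $i$ to $j$ with probability $1/2$. All supports are reflexive relations, so they generate no nontrivial group. Yet, using state 6 as a buffer, $3k$ steps transpose any two other states with error $O(2^{-k})$. Hence Theorem 6.2 applies.

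**Remark 6.4 (An exact dichotomy).** The proof of Theorem 5.1 uses finiteness of the action set only to encode inputs. Take a single observation, and let the actions be all elements of a closed semigroup of stochastic matrices. Every element of a belief group is then realized exactly by one action. Consequently, approximating products in that semigroup to inverse-polynomial accuracy is in $\mathsf{TC}^0$ if the belief groups are solvable, and is $\mathsf{NC}^1$-complete otherwise.

## 7 Conclusion

Long memory alone does not prevent a shallow IndRNN from tracking beliefs or acting near-optimally. An obstruction requires a nonsolvable belief group.

The results concern representation, and give no guarantee that gradient training finds these networks. The number of states is fixed, and the constant $D$ in Theorem 5.1(a) comes from a compactness argument. We also do not classify POMDPs whose nonsolvable groups arise only through very long or unlikely words.

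## A Algorithmic Tools

Throughout, $m$ is sufficiently large in terms of all fixed constants. A computation is *cheap* if it has threshold circuits whose depth is independent of $m$ and whose size is at most $m^{c(n)}$. The exponent may depend only on $n$.

We use two published facts.

- Iterated integer sums and products, division and comparison are in $\mathsf{TC}^0$ (Hesse et al., 2002).
- Multiplying a sequence in a fixed finite solvable group is in $\mathsf{TC}^0$ (Barrington & Thérien, 1988).

Prefix counts let us extract marked subsequences. Approximate quantities are rounded to $\log^2m$ binary places between steps. We omit these rounding errors, which are smaller than every power of $1/m$. Exact rational intermediates have at most $m^2$ bits.

**Lemma A.1 (Short products).** Multiplying $\log^{O(1)}m$ matrices of order at most $n$ is cheap.

*Proof.* An entry of a product of $\lfloor\log m/\log(n+1)\rfloor$ matrices is a sum of at most $m$ scalar products. Apply this for a constant number of rounds. ∎

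**Lemma A.2 (Products near the identity).** Fix $K$. If $l\le m$ and $\sum_{k\le l}\|E_k\|\le1/2$, then computing all prefix products of $(I+E_1)\cdots(I+E_l)$ to accuracy $m^{-K}$ is cheap.

*Proof.* We first reach accuracy $O(m^{-3})$. For this step, round the inputs to multiples of $m^{-5}$, leaving $2^{O(m\log m)}$ possible inputs.

Take independent uniform $\xi_k\in[0,1]$. Let $Z_k=I+E_k/\|E_k\|$ if $\xi_k<\|E_k\|$, and let $Z_k=I$ otherwise. Then $\mathbb E\prod Z_k=\prod(I+E_k)$. The number $\nu$ of nontrivial factors satisfies $\mathbb E\,32^\nu\le e^{31}$, and $\|\prod Z_k\|\le n2^\nu$.

Replace the sample by zero when $\nu>\log m$. This causes bias $O(m^{-4})$. The resulting sample is $O(m)$, and it is cheap by Lemma A.1. By Hoeffding's inequality, the average of $m^{10}$ samples has error $O(m^{-3})$ except with probability $e^{-\Omega(m^2)}$. Hence one fixed choice of the random variables works for all inputs and prefixes.

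Now return to the unrounded inputs. Suppose $X_k$ approximates the $k$-th prefix product within $e=O(m^{-3})$, with $X_0=I$. These matrices and their inverses are bounded. Put
$$I+E_k'=X_{k-1}(I+E_k)X_k^{-1}.$$
Then $\sum\|E'_k\|=O(me)$, and the true prefix product is $\prod_{j\le k}(I+E'_j)\,X_k$. Thus $(I+\sum_{j\le k}E_j')X_k$ has error $O(m^2e^2)$. A constant number of repetitions gives the claim. ∎

**Lemma A.3 (Colored permutation products).** Let $g_1,\dots,g_l\in\mathfrak S_r$, with $l\le m$. Let some of the cut points $0,\dots,l$ carry colors from a fixed finite set. Suppose that:

- uncolored runs have length at most $\log^2m$;
- for each color, the products $g_{k+1}\cdots g_{k'}$ between cut points of that color generate a solvable group.

Then computing all interval products is cheap.

*Proof.* Round $j$ evaluates the intervals with $j$ distinct colors in their interior. Round $0$ uses Lemma A.1. In a later round, choose one interior color and cut at all its occurrences. The pieces have already been evaluated. All but the first and last lie in a solvable subgroup of $\mathfrak S_r$. Run the multiplication circuit for every solvable subgroup, and select one that contains these pieces. ∎

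## B Proofs for Section 5

Fix a small $\theta>0$ and positive integers $d,K$, to be chosen in this order. Assume $m^d\ge T/\varepsilon$, and put $R=m^{d+1}$.

Constants in $O(\cdot)$ and $\asymp$ depend only on $n$. An $r\times n$ matrix is *well-conditioned* if its $r$ singular values are $\asymp1$. Given a working accuracy $\zeta\ge m^{-K}$, a quantity is *negligible* if it is at most $\zeta m^{a}$, where $a$ depends only on $n$ and $d$. We will choose $K$ so that negligible quantities lie below any required fixed power of $1/m$.

### B.1 Volumes and typical histories

For $\operatorname{vol}(C)>0$, define a probability vector by
$$\omega_C(j)=\frac1{r\operatorname{vol}(C)}\sum_{J\ni j}|\det C[:,J]|.$$

**Lemma B.1.** Let $A\ge0$ and $x=A\mathbf 1$. Then $\operatorname{vol}(A[J,:])\le\prod_{j\in J}x_j$, and
$$\operatorname{vol}(CA)\le\sum_J|\det C[:,J]|\operatorname{vol}(A[J,:])\le\operatorname{vol}(C\operatorname{diag}x)\le\operatorname{vol}(C)\,(\omega_Cx)^r.\tag{1}$$
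In particular, $\lambda\le1$. If $U\ge0$ has row sums at most one, then
$$(U\mathbf 1)_i\ge\operatorname{vol}(U),\qquad U(i,j)U(i',j)\le1-\operatorname{vol}(U)\quad(i\ne i').\tag{2}$$

*Proof.* Expanding determinants gives the first claim. Together with Cauchy–Binet, it gives the first two inequalities in (1).

The quantity $\operatorname{vol}(C\operatorname{diag}x)$ is the volume of the zonotope $\sum_jx_j[0,C[:,j]]$. By the Brunn–Minkowski inequality (Schneider, 2014), its $r$-th root is concave in $x\ge0$. This root is also homogeneous of degree one, so its tangent plane at $\mathbf 1$ gives the last inequality. Since $\sum_yM_{a,y}\mathbf 1=\mathbf 1$, we get $\lambda\le1$.

For (2), draw independently from each row of $U$, allowing a draw to fail. Then $\operatorname{vol}(U)$ is at most the probability that all draws succeed and are distinct. ∎

For the analysis, normalize by the true likelihood:
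$$N_t=\frac{M_{x_t}}{b_{t-1}M_{x_t}\mathbf 1},\qquad N(s,t)=N_{s+1}\cdots N_t.$$
Then $b_sN(s,t)=b_t$. Under every policy, $uN(s,t)\mathbf 1$ is a nonnegative supermartingale in $t$, for each $u\ge0$ determined at time $s$.

Fix $s$ and a set $I$ of $r$ states, and let $C_t=N(s,t)[I,:]$. Put $\tau_0=s$. Given $\tau_i$ with $\operatorname{vol}(C_{\tau_i})>0$, define
$$p_t=\omega_{C_{\tau_i}}N(\tau_i,t)\mathbf 1,\qquad q_t=\Big(\frac{\operatorname{vol}(C_t)}{\operatorname{vol}(C_{\tau_i})}\Big)^{1/r}\le p_t.$$
Let $\tau_{i+1}$ be the first $t>\tau_i$ with $(1+p_t)/2\ge(1+\theta)\sqrt{q_t}$. Also put $\Lambda_t=\Lambda(C_s,x_{s+1}\cdots x_t)$.

The *breakpoints* of $(s,I)$ are $\tau_1,\tau_2,\dots$ and the times at which $\lfloor\log\Lambda_t/\log(1-\theta)\rfloor$ increases. A window $[t',t'']$ is *calm of order $r$* if, for some $s\le t'$ and $|I|=r$, we have $\operatorname{vol}(C_{t''})>0$ and $(t',t'']$ contains no breakpoint.

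**Lemma B.2 (Typical histories).** Under every policy, with probability at least $1-\varepsilon/2$, the following hold for all $s\le t\le T$ and all $I$.

- (a) $1\le\|N(s,t)\|\le R$.
- (b) If $\operatorname{vol}(N(s,t)[I,:])\ge m^{-K}$, then $(s,I)$ has at most $\log^2m$ breakpoints in $(s,t]$.

*Proof.* The lower bound in (a) follows from $b_sN(s,t)=b_t$. Consider the processes $\|N(s,t)\|$, $\operatorname{vol}(C_t)^{1/r}/\Lambda_t$, and
$$X_t=(1+\theta)^i\operatorname{vol}(C_{\tau_i})^{1/(2r)}\,\frac{1+p_t}2\qquad(\tau_i\le t<\tau_{i+1}).$$
Set the last two to zero once the volume vanishes.

All three are nonnegative supermartingales with initial value at most $n$. For the second, this follows from the definition of $\lambda$. For the third, $p_t$ is a supermartingale, and changing formulas at $\tau_{i+1}$ can only lower the value.

By Ville's maximal inequality and a union bound, all of them stay below $R$ except with probability $O(T/R)\le\varepsilon/2$. This proves (a). Since $X_t\ge(1+\theta)^i\operatorname{vol}(C_t)^{1/(2r)}$, the number of breakpoints of either kind in (b) is at most a constant times $\log m$. ∎

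From now on, assume that the history is typical in this sense. Let $A_k=N(t_{k-1},t_k)$, for $k=1,\dots,l\le m$, be consecutive blocks. Let $A'_k$ satisfy $\|A'_k-A_k\|\le\xi$, with $\xi$ negligible. The algorithm knows each $A'_k$ only up to a positive scalar, and its normalized outputs do not depend on these scalars.

**Lemma B.3 (Stability and verification).**

- (a) $\|A'_j\cdots A'_k-A_j\cdots A_k\|\le2mR^2\xi$.
- (b) Suppose $Y_0=\overline I$ and $\|Y_k-\overline{Y_{k-1}A'_k}\|\le\zeta$ for all $k$. Then $\|Y_k-\overline{A'_1\cdots A'_k}\|\le32mR^2\zeta$.

*Proof.* For (a), telescope the difference and use the inductive bound $2R$ on shorter primed products. Thus all primed products have norms in $[1/2,2R]$.

For (b), induction on $k$ gives $\|Y_jA'_{j+1}\cdots A'_k\|\ge1/(8R)$ for $j\le k$. We have $\|\overline X-\overline Y\|\le2\|X-Y\|/\|Y\|$. Hence the normalizations of these matrices at consecutive $j$ differ by at most $32R^2\zeta$. Sum over $j$. ∎

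### B.2 The structure of a calm window

Suppose now that every $A'_k$ has rank at most $r$. For $0<k<l$, make the following definitions.

- The *pivot set* $J_k$ maximizes $\operatorname{vol}(A'_k[:,J]^\top)\operatorname{vol}(A'_{k+1}[J,:])$ over $|J|=r$.
- The matrix $B_k$ solves $A'_k=A'_k[:,J_k]B_k$, and $\hat B_k$ is $B_k$ with each row normalized.
- For $k>1$, put $G_k=B_{k-1}A'_k[:,J_k]$.

These quantities depend only on neighboring blocks. They satisfy
$$A'_1\cdots A'_{k+1}=A'_1[:,J_1]\,G_2\cdots G_k\,B_kA'_{k+1}.\tag{3}$$

**Lemma B.4.** Suppose $[t_0,t_l]$ is calm of order $r$, and $\theta$ is small in terms of $n$. Then the $B_k$ are well defined. There are permutation matrices $\Pi_k$ and positive diagonal matrices $\Gamma_k$ such that $\Gamma_k^{\pm1}$ and $B_k$ are polynomially bounded in $m$, and the following hold.

(a) $\sum_k\|\Gamma_{k-1}^{-1}G_k\Gamma_k-\Pi_k\|=O(\theta)$.

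(b) There are well-conditioned stochastic matrices $L_k=\hat B_k+O(\theta)$ such that, for $0<k<k'<l$,
$$L_kN(t_k,t_{k'})=\operatorname{diag}(\kappa)\,\Pi_{k+1}\cdots\Pi_{k'}L_{k'}\quad\text{for some }\kappa\text{ with }\kappa_i\asymp1.$$
Some matrix within $O(\theta)$ of $L_k$ has retention at least $1-\theta$ along $x_{t_k+1}\cdots x_{t_{k'}}$.

(c) $\|\hat B_kA'_{k+1}\|\asymp1$ and $\|N(t_k,t_{k'})\|=O(\|A_{k+1}\|)$.

*Proof.*

**Step 1: a well-conditioned basis.** Take $C_t$ from the definition of calmness, and let $\tau$ be the last $\tau_i\le t_0$. Multiplying all $C_t$ on the left by a fixed invertible matrix does not change $\omega$, $p_t$, $q_t$ or retention. So assume that a largest minor of $C_\tau$ comes from an identity submatrix.

Then $1\le\operatorname{vol}(C_\tau)\le2^n$. By Cramer's rule, each nonzero entry in column $j$ is, up to sign, a minor using column $j$. It is therefore $O(\omega_{C_\tau}(j))$.

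For $\tau\le t\le t_l$, calmness and $q_t\le p_t$ give
$$p_t\asymp1,\qquad q_t\ge(1+\theta)^{-2}p_t.\tag{4}$$
Thus $\|C_t\|=O(p_t)=O(1)$ and $\operatorname{vol}(C_t)\asymp1$. Hence $C_t$ is well-conditioned.

**Step 2: substochastic coordinates.** Put $\eta=m^{-2}R^{-n-1}$, and define
$$\beta_l=\mathbf 1,\qquad\beta_{k-1}=A_k\beta_k+\eta\mathbf 1,\qquad\Delta_k=\operatorname{diag}\beta_k.$$
The entries of $\beta_k$ lie in $[\eta,2R]$, and $\Delta_{k-1}^{-1}A_k\Delta_k$ is substochastic.

A *flow from $j$* is a sequence of nonnegative $r\times n$ matrices $F_k=F_jA_{j+1}\cdots A_k$ with $F_j\beta_j=\mathbf 1$ and $\operatorname{vol}(F_l)\ge1-O(\theta)$. The matrices $U_k=F_k\Delta_k$ are substochastic. By (1), their volumes are nonincreasing in $k$.

We construct a flow from $0$. Let $x=N(\tau,t_l)\mathbf 1$, and put
$$w_J=|\det C_\tau[:,J]|\prod_{j\in J}x_j,\qquad v_J=\frac{\operatorname{vol}(N(\tau,t_l)[J,:])}{\prod_{j\in J}x_j}\le1,$$
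omitting sets with $w_J=0$. By (1) and (4), $\sum w_J\asymp1$ and $\sum w_J(1-v_J)=O(\theta)$. So a set $J$ maximizing $w_J$ has $v_J\ge1-O(\theta)$. It also has $x_j=\Omega(R^{-n})$ for $j\in J$.

Let $F_0$ be $N(\tau,t_0)[J,:]$, with rows scaled so that $F_0\beta_0=\mathbf 1$. The divisor of row $j$ lies between $x_j$ and $x_j+\eta mR=x_j(1+O(1/m))$. Hence $\operatorname{vol}(F_l)\ge1-O(\theta)$, as required.

**Step 3: the pivots separate the rows of every flow.** Take a flow from $j$, and put $F'_k=F_jA'_{j+1}\cdots A'_k$. By Lemma B.3, $F_k'-F_k$ is negligible. We claim that, for $j<k<l$,
$$F'_k[:,J_k]\,\Gamma_k=\Sigma+O(\rho),\qquad\text{where }\Gamma_k:=\operatorname{diag}(B_k\beta_k).\tag{5}$$
Here $\Sigma$ is a permutation matrix, and $\rho=O(\theta)$ is $1-\operatorname{vol}(U_k)$ plus a negligible term.

For a matrix of rank at most $r$, every $r\times r$ minor factors into a function of its row set times a function of its column set. Consequently, $J_k$ also maximizes
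$$|\det F'_k[:,J]|\cdot\operatorname{vol}\big((A'_{k+1}\cdots A'_l)[J,:]\big).$$
By Cauchy–Binet, these terms sum to at least $\operatorname{vol}(F'_l)\ge1/2$. Up to a negligible relative error, the second factor is at most $\prod_{i\in J}\beta_k(i)$. Therefore $|\det U_k[:,J_k]|=\Omega(1)$. In particular, $A'_k[:,J_k]$ has rank $r$, so $B_k$ exists and is unique.

Some permutation thus selects entries of $U_k[:,J_k]$ that are all $\Omega(1)$. By (2), the other entries are $O(\rho)$. The same holds for $X=(F'_k\Delta_k)[:,J_k]$.

Let $z=\Delta_k[J_k,J_k]^{-1}B_k\beta_k$. Since $F'_k=F'_k[:,J_k]B_k$, inequality (2) gives
$$Xz=F'_k\beta_k=\mathbf 1+O(\rho).$$
So the entries of $z$ are positive and $\asymp1$, and $X\operatorname{diag}z=\Sigma+O(\rho)$. This is (5). It also gives the polynomial bounds on $\Gamma_k^{\pm1}$ and $B_k$.

**Step 4: proof of (a).** Let
$$\varphi_k=\max_J\operatorname{vol}\big((\Delta_k^{-1}A_{k+1}\cdots A_l)[J,:]\big).$$
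By (1), $\varphi_k$ is nondecreasing, and every flow satisfies $\operatorname{vol}(F_l)\le\operatorname{vol}(U_k)\varphi_k$. Step 2 therefore gives $1-O(\theta)\le\varphi_0\le\varphi_l=1$.

For $1<k<l$, start a flow at $k-2$ from the rows of $\Delta_{k-2}^{-1}$ that attain $\varphi_{k-2}$. It satisfies
$$\operatorname{vol}(U_{k-1})\ge\operatorname{vol}(U_k)\ge\varphi_{k-2}/\varphi_k .$$
Apply (5) at $k-1$ and at $k$, and use $F'_k[:,J_k]=F'_{k-1}[:,J_{k-1}]G_k$. Up to a negligible term,
$$\Gamma_{k-1}^{-1}G_k\Gamma_k=\Pi_k+O(\varphi_k-\varphi_{k-2}).$$
The errors telescope, which proves (a).

**Step 5: proof of (b) and (c).** Use the flow from Step 2. The matrices $C'_k=C_{t_0}A'_1\cdots A'_k$ are well-conditioned by Step 1. Both $F'_1$ and $C'_1$ span the row space of $A'_1$. Hence $F'_k=ZC'_k$ for one matrix $Z$ and all $k\ge1$. Since $F'_l$ is well-conditioned, so is $Z$, and hence so are all $F'_k$ and $F_k$ with $k\ge1$.

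Let $\Sigma_k$ be the permutation in (5) for this flow. By (a), $\Sigma_k=\Sigma_{k-1}\Pi_k$. Moreover,
$$\Gamma_k^{-1}B_k=(\Sigma_k+O(\theta))^{-1}F'_k.\tag{6}$$
Define $L_k$ by normalizing the rows of $\Sigma_k^{-1}F_k$. Then (6) and $F_kN(t_k,t_{k'})=F_{k'}$ give the first assertion of (b). Also, $L_k$ is negligibly close to an invertible left multiple of $C_{t_k}$, which has the required retention by calmness.

By (6), $\hat B_kA'_{k+1}$ is a well-conditioned left multiple of $F'_{k+1}$. Finally, $A'_{k+1}=YF'_{k+1}$ for some $Y$ with $\|Y\|=O(\|A_{k+1}\|)$, and $N(t_k,t_{k'})$ is negligibly close to $YF'_{k'}$. This proves (c). ∎

### B.3 Evaluating a calm window

Call a block *surprising* if $\|A_k\|>2n$.

**Proposition B.5.** For a solvable POMDP, $\theta$ can be chosen so that the following holds. Suppose the window is calm of order $r$, and runs of surprising blocks have length at most $\log^2m$. Then a cheap computation finds matrices $Y_k$ that pass the test in Lemma B.3(b).

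*Proof.*

**Permutations.** By Lemma B.4(a), $\Pi_k$ is the permutation whose entries in $G_k$ have the largest absolute product. Diagonal rescaling does not affect this comparison, so $\Pi_k$ can be computed without knowing $\Gamma_k$.

Mark $k$ if $\|A'_{k+1}\|\le c_1\|\hat B_kA'_{k+1}\|$, for a large constant $c_1(n)$. By Lemma B.4(c), $k$ is marked whenever the next block is unsurprising. For every marked $k$, we have $\|N(t_k,t_{k'})\|=O(1)$.

Color each marked $k$ by $\hat B_k$ rounded to multiples of $\theta$. Fix a color, and let $L=L_{k_0}$ for some $k_0$ of that color. For any $k<k'$ of that color, put $\Pi=\Pi_{k+1}\cdots\Pi_{k'}$. Lemma B.4 supplies a word $w$, a scalar $c>0$, weights $\kappa_i\asymp1$ and a matrix $\tilde L$ such that
$$\|cM_w\|=O(1),\quad cLM_w=\operatorname{diag}(\kappa)\Pi L+O(\theta),\quad\tilde L=L+O(\theta),\quad\Lambda(\tilde L,w)\ge1-\theta.\tag{7}$$

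We claim that, for small enough $\theta$, the permutations satisfying (7) at any well-conditioned stochastic $L$ generate a solvable group. Otherwise, take counterexamples with $\theta\to0$. Pass to a subsequence on which $r$ and the set of permutations are constant, and on which $L$ and all the $cM_w$ and $\kappa$ converge. The constants in (7) do not depend on $\theta$. Hence the limit of $L$ has independent rows, the limiting weights are positive, and every permutation in the set is sustained at the limit. This contradicts solvability.

Fix such a $\theta$. Lemma A.3 now computes all interval products of the $\Pi_k$.

**Weights and remainders.** Let $\check G_k$ keep the entries of $G_k$ on $\Pi_k$ and set the others to zero. Put $Q_1=I$ and $Q_k=\check G_2\cdots\check G_k$. Given the permutation products, each nonzero entry of $Q_k$ is a product of known scalars, so $Q_k$ is cheap.

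By Lemma B.4(a), the nonzero entries of $\Gamma_1^{-1}Q_k\Gamma_k$ lie in $[1/2,2]$. Let $\Gamma$ be a diagonal matrix of powers of two that is entrywise within a factor two of $\Gamma_1$. There are polylogarithmically many candidates, and we try them all. For the correct candidate,
$$E_k=\Gamma^{-1}Q_{k-1}(G_k-\check G_k)Q_k^{-1}\Gamma$$
satisfies $\sum\|E_k\|=O(\theta)\le1/2$, and
$$G_2\cdots G_k=\Gamma\,(I+E_2)\cdots(I+E_k)\,\Gamma^{-1}Q_k.$$

Apply Lemma A.2 and substitute into (3). All outer factors are polynomially bounded. We thus obtain every $\overline{A'_1\cdots A'_k}$ to any prescribed inverse-polynomial accuracy, which suffices to pass the test. ∎

### B.4 Reducing the rank

We now specify stage $r$ of Algorithm 1. Each input block carries a matrix of rank at most $r$ within $\zeta$ of its normalized product. Dyadic intervals refer to the current block indices.

**Proposing and verifying.** Run Proposition B.5 on every dyadic interval, using an arbitrary default when an operation is undefined. Call the interval *verified* if some candidate passes the test. Single blocks count as verified. By Lemma B.3, a verified product has negligible error, whether or not the interval is calm.

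**Merging.** Call a dyadic interval *computed* if it has at most $\log^4m$ maximal verified dyadic subintervals. Multiply their products using Lemma A.1. The error remains negligible by Lemma B.3(a).

Suppose the true normalized product of a dyadic interval has an $r\times r$ minor exceeding $\zeta$ in absolute value. By Lemma B.2(b), the corresponding pair $(s,I)$ has at most $\log^2m$ breakpoints in the interval. Provided surprising runs are short, every dyadic subinterval without a breakpoint is verified.

Each proper maximal verified subinterval therefore has a parent containing a breakpoint. There are at most $2(1+\log m)\log^2m$ such subintervals. So the interval is computed.

**Regrouping.** Call a dyadic interval *thick* if it is computed and its approximation has an $r\times r$ minor exceeding $\zeta$ in absolute value. Otherwise call it *thin*. By the preceding argument, the true normalized product of a thin interval has only negligible $r\times r$ minors.

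Place a new boundary at the right end of each minimal thin dyadic interval. A new block consists of such an interval and the gap before it. All dyadic intervals inside a gap are thick, as are the children of a minimal thin interval. Thus each new block, and the tail after the last boundary, is a union of $O(\log m)$ computed intervals. Evaluate these products by Lemma A.1.

Each new block has a thin factor. By Cauchy–Binet and Lemma B.2(a), all $r\times r$ minors of its approximation are bounded by a negligible $\xi$. Run Gaussian elimination with complete pivoting. The first $r$ pivots have product at most $\xi$ in absolute value, so one of them is at most $\xi^{1/r}$. Stopping before that pivot gives a matrix of rank at most $r-1$, with error $O(\xi^{1/r})$.

A stage is therefore cheap, and it changes the accuracy from $\zeta$ to at most $\zeta^{1/n}m^{a(n,d)}$. At $r=1$ there are no thin intervals, because a normalized matrix has an entry of size at least $n^{-2}$. The $n$ tails then partition the input, and we multiply them.

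### B.5 Proof of Theorem 5.1

Take $m$ even. Write $t-1=\sum_{j=1}^de_jm^{j-1}$ in base $m$, and put $s_j=m^j\lfloor(t-1)/m^j\rfloor$.

At time $t$, module $j$ approximates $\overline{N(s_j,t)}$. Module $0$ outputs a stored approximation of $\overline{M_{x_t}}$ with accuracy $m^{-K}$. For $j\ge1$, the interval $(s_j,t]$ consists of $e_j$ completed intervals of length $m^{j-1}$, followed by $(s_{j-1},t]$. Module $j$ applies Algorithm 1 to the corresponding outputs of module $j-1$.

**Surprising runs are short.** Fix $t$, a module and a stage. Whether a dyadic interval is minimal thin depends only on the blocks inside it. By induction over stages, all block boundaries are stopping times.

By Ville's inequality, given the history at one boundary, the probability that the next block exists and is surprising is at most $1/2$. A run longer than $\log^2m$ therefore has probability at most $m2^{-\log^2m}$. A union bound over the $Tdn$ choices makes the total probability at most $\varepsilon/2$.

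**Accuracy.** Outside this event and the failure event of Lemma B.2, Section B.4 applies to all $dn$ stages. Choose $K=K(n,d)$ so large that all negligible quantities are as small as required above, and the output $Y$ of module $d$ has error at most $\varepsilon/(4R)$. Since $s_d=0$ and $\|b_0\overline{N(0,t)}\|\ge1/R$, the vector $\hat b_t=\overline{b_0Y}$ is within $\varepsilon$ of $b_t$.

**Implementation.** One unit with recurrent weight $1$ counts $t$. Each digit $e_j$ is extracted by $m$ threshold tests and a subtraction, starting from the most significant digit.

A stored bit uses one unit $H_t=\max\{0,H_{t-1}+v_t\}$. Module $j$ has two banks of $m$ registers, selected by the parity of $e_{j+1}$, with $e_{d+1}=0$. When $m^{j-1}$ divides $t$, the output of module $j-1$ is written into register $e_j$ of the active bank. The other bank receives $v_t=-1$ and is cleared.

All remaining computations are threshold circuits, implemented by units with recurrent weight $0$. The depth is independent of $m$. The width is at most $m^{c(n)}$, where the exponent does not depend on $d$ or $K$.

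Take $d=\lceil c(n)/\delta\rceil$. Let $m$ be the least even integer exceeding both $(T/\varepsilon)^{1/d}$ and the constant lower bounds needed above. This proves (a).

Solvability and the colors were used only to multiply the $\Pi_k$. For $n\le4$, the group $\mathfrak S_r$ is itself solvable, so no colors are needed and all constants depend only on $\delta$. This proves (b). Gates for $\mathfrak S_n$ do the same job in every POMDP, which proves (c). ∎

## C Proofs for Sections 2 and 6

**Proof of Proposition 2.3.** Part (a) holds because $r\le4$.

Suppose $W$ permutes independent beliefs up to positive factors. A cycle of length at least two gives $W$ an eigenvalue outside $[0,\infty)$. Nonnegative upper triangular matrices and totally nonnegative matrices have no such eigenvalue. Each of these classes is closed under products and limits, and contains the nonnegative diagonal matrices. This proves (b).

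For (c), fix $L$. Consider the pairs $(f,g)$ such that $f$ is in the transition monoid and some $W\ge0$, supported on the graph of $f$, induces $g$ on the rows of $L$ up to positive factors. These pairs form a finite semigroup. Its second projection is a group containing the belief group.

Some subgroup of this semigroup projects onto that group. If $f$ is idempotent, then $W$ is triangular after reordering the states, so $g$ is the identity. Hence $f$ determines $g$ on this subgroup. The belief group is therefore contained in a quotient of a solvable group.

For (d), a nontrivial sustained permutation requires $r\ge2$ and nonempty words. Continuity then gives $\lambda(L,a)=1$ for some action $a$. The zonotopes of $L\operatorname{diag}(M_{a,y}\mathbf 1)$ sum to the zonotope of $L$. By (1) and the equality case of Brunn–Minkowski, each is a point or is homothetic to that sum.

Their coordinatewise least and greatest points are $0$ and $LM_{a,y}\mathbf 1$. Thus $LM_{a,y}\mathbf 1$ is a multiple of $\mathbf 1$ for every $y$. By observability, all $b^iP_a$ coincide. Then $\lambda(L,a)=0$, a contradiction. ∎

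**Proof of Theorem 6.1.** The optimal action value $\mathcal Q^\star(b,a)$ is a supremum of linear functions of $b$ with coefficients bounded by $1/(1-\gamma)$. It is therefore $1/(1-\gamma)$-Lipschitz on $\mathbb R^n$.

Put $\varepsilon'=\varepsilon(1-\gamma)^2/10$, and take the least $T$ with $\gamma^T\le\varepsilon'$. Use Theorem 5.1 to $(T,\varepsilon')$-track the POMDP. Round $\hat b_t$ to a grid, with additional error $\varepsilon'$, and look up an action that is greedy for $\mathcal Q^\star$ at the grid point. This table has constant depth and polynomial size. Scale the logits so that the softmax selects this action with probability at least $1-\varepsilon'$. The readout bias supplies the first action.

The tracking guarantee holds under the resulting policy, since it holds under every policy. When tracking succeeds, the table's action is $4\varepsilon'/(1-\gamma)$-greedy at $b_t$. Any action is $2/(1-\gamma)$-greedy. Accounting for tracking failure, softmax randomness and times after $T$ gives
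$$\mathcal V^\star-\mathcal V^\pi=\mathbb E^\pi\sum_t\gamma^t\big(\mathcal V^\star(b_t)-\mathcal Q^\star(b_t,a_t)\big)\le\frac{(4+2+2+2)\varepsilon'}{(1-\gamma)^2}=\varepsilon.\qquad∎$$

**Proof of Theorem 6.2.** We first simulate the networks in $\mathsf{TC}^0$. Consider a unit $H_t=\max\{0,wH_{t-1}+v_t\}$ with $w\ne0$. Put
$$c_t=-\sum_{u\le t}w^{-u}v_u,\qquad z_t=w^{-t}H_t+c_t.$$
Then $z_t=\max\{c_t,z_{t-1}\}$ if $w^t>0$, and $z_t=\min\{c_t,z_{t-1}\}$ otherwise. Count time $0$ as a maximum step.

Now $z_t$ is one of $c_0,\dots,c_t$. We have $z_t\ge z$ exactly when some maximum step $s\le t$ has $c_s\ge z$ and every minimum step $u\in(s,t]$ has $c_u\ge z$. So a layer can be evaluated at all times in $\mathsf{TC}^0$, and so can a constant number of layers.

Choose $\varepsilon<\min_{i\ne j}\|b^i-b^j\|/7$. Given $g_1,\dots,g_l\in G$ with product $g$, concatenate their words for $\theta=\varepsilon/l$. The resulting word $w$ has length $\operatorname{poly}(l)$. The matrices are substochastic, so errors add, and $\|b^iM_w-b^{g(i)}\|\le\varepsilon$.

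Start from $b^i$ and play the actions of $w$. The history equals $w$ with probability at least $1-\varepsilon>\varepsilon$, so the tracker must be accurate on $w$. Its output is within $3\varepsilon$ of $b^{g(i)}$, which identifies $g(i)$.

Doing this for every $i$ solves the word problem of $G$ in $\mathsf{TC}^0$. That problem is $\mathsf{NC}^1$-complete for every finite nonsolvable group (Barrington, 1989). ∎
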